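# Achieving Exact Minimax Optimality and Adaptivity for Finite-Armed Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit with $K$ fixed arms, $d$-dimensional features, and rewards from a one-parameter exponential family with variance function $V$. For large horizons $T$, we prove that the minimax regret is
$$(1+o(1))\sqrt{2\,V(\mu_{\max})\,d\,T\,\ln(K/d)}$$
when $K/d\to\infty$ and $\ln K=o(d)$. We also determine its order for all $d\le K\le e^d$. To our knowledge, even the order was open for Gaussian linear bandits with polynomially many arms. The lower bound holds for randomly drawn features. The upper bound comes from one algorithm, which also attains the Graves–Lai constant on almost every instance and satisfies a finite-time bound of Sub-UCB type.

## 1 Introduction

A stochastic bandit algorithm can be judged by its worst-case regret, by its limiting regret on a fixed instance, by how it compares with UCB at finite horizons, and by whether it benefits from a best arm of low variance. Qin, Jun and Zhang (2025) study these four criteria for one-parameter exponential distribution (OPED) rewards. Their algorithm, Exp-KL-MS, meets all four up to a factor $\sqrt{\ln K}$ in the worst case. They ask for adaptive and optimal algorithms in generalized linear bandits.

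In that model, arm $a\in[K]$ has a known feature $x_a\in\mathbb R^d$ and mean $\mu_a=g(\langle x_a,\theta\rangle)$, where $\theta$ is unknown. Write $\mu_{\max}=\max_a\mu_a$ and $\Delta_a=\mu_{\max}-\mu_a$. An algorithm that pulls $I_1,\dots,I_T$ has
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$

The first obstacle is that the minimax benchmark itself is missing. For linear rewards, the classical upper bound is $O(\sqrt{dT\ln K})$. Its logarithm is unnecessary when $K=d$ and necessary when $K$ is exponential in $d$. In between, for example at $K=d^2$, the constructions we know for a fixed set of arms give only $\Omega(\sqrt{dT})$.

**Our contributions.** We identify the benchmark, including its constant, and attain it.

- **Lower bound (Theorem 1).** On Gaussian random features, every algorithm has worst-case regret at least $(1-o(1))\sqrt{2V(\mu_{\max})dT\ln(K/d)}$. This holds for every OPED family and near every mean level.
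- **Minimax ratio one, with adaptive variance (Theorem 2(a), Corollary 1).** Our algorithm matches this bound without knowing $V(\mu_{\max})$.
- **Instance-dependent guarantees (Corollaries 2 and 3).** The same algorithm is asymptotically optimal and has a bound of Sub-UCB type.
- **Pure exploration (Corollary 4).** The same constant governs the minimax simple regret.

**Our techniques.** For the lower bound, we align $\theta$ with a random arm and show that the learner cannot find that arm. An average measurement direction carries a $1/d$ share of the signal. Along a particular direction, however, many candidate arms carry a share of order $\ln(K/d)/d$. A worst-case bound over adaptive choices therefore loses exactly the factor we want to prove.

We get around this by adding a small isotropic Gaussian vector to $\theta$. It barely changes the rewards, but it caps what can be learned along any one direction. A useful design must then have high rank, and a design of high rank can favor only $O(d)$ of the $K$ random arms.

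For the upper bound, we localize until the model is nearly linear with nearly constant variance. We then sample from a Boltzmann distribution with a shifted denominator. The shift replaces $\ln K$ by $\ln(K/d)$ and preserves the constant of exponential weights.

| Algorithm | Model | Worst-case regret | Asymptotically optimal |
|---|---|---|---|
| Exp-KL-MS (Qin et al., 2025) | OPED, $K=d$ | $O(\sqrt{VKT\ln K})$ | Yes |
| Exp2 (Bubeck et al., 2012) | Linear, bounded | $O(\sqrt{dT\ln K})$ | Not shown |
| IDS (Kirschner et al., 2021) | Linear, Gaussian | $\tilde O(d\sqrt T)$ | Yes |
| Optimism (Liu et al., 2024) | Generalized linear | $\tilde O(d\sqrt{VT})$ | Not shown |
| This paper | Generalized linear | $(1+o(1))\sqrt{2VdT\ln(K/d)}$ | Yes, almost everywhere |

*Table 1. Leading terms, with $V=V(\mu_{\max})$.*

## 2 Preliminaries

### 2.1 OPED family and variance function

**Assumption 1.** Rewards come from a known family $p_\zeta(dr)=e^{\zeta r-b(\zeta)}\nu(dr)$, with $\zeta$ in an open interval on which $b''>0$. All means lie in a known compact interval $J$ of positive length $|J|$ inside the mean range.

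**Assumption 2.** The link $g:I\to J$ is a known $C^2$ bijection with $g'>0$. The features are nonzero and span $\mathbb R^d$. The parameter lies in $\Theta=\{\theta:\langle x_a,\theta\rangle\in I\text{ for all }a\}$.

These assumptions cover linear, logistic, Poisson and Gamma bandits. The set $\Theta$ is convex and compact. Let $V(\mu)$ be the variance at mean $\mu$, and let $\mathrm{KL}(\mu,\mu')$ be the divergence between two members of the family. Both are smooth, and $V$ is bounded away from zero on $J$. By uniform continuity of $b''$, there is $\lambda_0>0$ such that
$$\ln\mathbb E_\mu e^{\lambda(r-\mu)}\le V(\mu)\lambda^2\qquad(\mu\in J,\ |\lambda|\le\lambda_0).\tag{1}$$
Throughout, $c$ denotes a universal constant and $C$ a constant depending only on the family and on $g:I\to J$.

### 2.2 Complexity measures

The variance-normalized minimax regret is
$$\mathsf R(d,K,T)=\sup_{x_1,\dots,x_K}\ \inf_{\text{algorithm}}\ \sup_{\theta\in\Theta}\ \frac{\mathrm{Reg}(T)}{\sqrt{V(\mu_{\max})}}.$$

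Fix an instance with at least one suboptimal arm. Let $\mathcal O$ be its set of optimal arms, $d_*$ the rank of their features, and $\Delta_{\min}$ the least positive gap. Define
$$G(\theta)=\frac{d_*}{\Delta_{\min}}+\max_B\sum_{a\in B}\frac1{\Delta_a},$$
where $B$ ranges over sets of suboptimal arms with linearly independent features.

Let $\Theta_{=}$ be the set of $\theta'\in\Theta$ that have the same means as $\theta$ on $\mathcal O$. The Graves–Lai constant is
$$\mathcal C(\theta)=\inf\Big\{\sum_aw_a\Delta_a:\ w\ge0,\ \sum_aw_a\mathrm{KL}(\mu_a,\mu_a(\theta'))\ge1\ \text{ for all }\theta'\in\Theta_=\text{ with }\mu_{\max}(\theta')>\mu_{\max}\Big\}.$$

Call $\theta$ *exceptional* if some arm $a\notin\mathcal O$ strictly beats all of $\mathcal O$ somewhere in $\Theta$, while $\max_{\theta'\in\Theta_=}\mu_a(\theta')=\mu_{\max}$. Exceptional parameters lie in finitely many hyperplanes (Lemma 4).

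## 3 Related Work

### 3.1 Fully instance-independent regret guarantees

Without structure, the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). For linear rewards, Bubeck et al. (2012) obtain $O(\sqrt{dT\ln K})$. Lower bounds of order $d\sqrt T$ use exponentially many arms (Dani et al., 2008). Products of $m$ unstructured bandits, as in Cohen et al. (2017), give order $\sqrt{mdT}$ with $K=(d/m)^m$. They gain only a constant factor when $K$ is polynomial in $d$.

Tight logarithmic factors are known in neighboring models. Li et al. (2019) treat action sets that change every round. Kale (2014) and Chase et al. (2025) settle adversarial bandits with expert advice. With full information, the exact constant is due to Cesa-Bianchi et al. (1997). Recently, Zamir et al. (2026) removed the logarithms from the regret of tabular reinforcement learning. Singhvi et al. (2026) study exact Bayes regret with a fixed number of fresh Gaussian candidates per round.

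### 3.2 Fully instance-dependent regret guarantees

Graves and Lai (1997) give the asymptotic lower bound for structured problems. Lattimore and Szepesvári (2017) attain it for Gaussian linear bandits. Kirschner et al. (2021) combine it with a worst-case bound that is near-optimal for large action sets. The Sub-UCB criterion is due to Lattimore (2018). It asks for regret $O(\sum_{a:\Delta_a>0}(\Delta_a+\ln T/\Delta_a))$ at every horizon.

### 3.3 Partially instance-independent guarantees

Bounds scaling with $V(\mu_{\max})$ are known for logistic bandits (Abeille et al., 2021; Mason et al., 2022), for generalized linear bandits (Liu et al., 2024), and for unstructured OPED bandits (Qin et al., 2025). These upper bounds contain additional logarithmic factors.

## 4 Algorithms

The algorithm, **Shifted Boltzmann Sampling (SBS)**, takes a horizon $T\ge3$ and a tolerance $\delta\in(0,1/2]$. It stops after $T$ pulls. Set
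$$D=d+1,\qquad L=\ln(4KT^2),\qquad \ell_\delta=1+2\ln\big(1+\delta^{-1}\sqrt{K/D}\big).$$
Let $\bar d=d$ if $g$ is affine and $\bar d=d^2$ otherwise. Let $f$ be a $C^2$ extension of $g^{-1}$ to $\mathbb R$ with bounded second derivative, chosen affine if $g$ is. The constants $C_1,C_2$ below are sufficiently large and depend only on the family and link.

A *design* for a finite set of vectors of rank $r$ is a distribution $w$ on at most $9r$ of them with two properties. The matrix $\Sigma(w)=\sum_jw_jx_jx_j^\top$ has rank $r$, and $x^\top\Sigma(w)^+x\le4r$ for every $x$ in the set. Designs exist by Lemma 2. Finally, $\mathrm{Alt}(\mathcal A)$ denotes the set of $\theta'\in\Theta$ with no optimal arm in $\mathcal A$.

**Stage 0 (screening).** Put $s=\ln T$.

1. Pull each arm of a fixed basis $\lceil\sqrt s\rceil$ times. Choose $\hat\theta\in\Theta$ whose means on these arms are closest to the sample means in maximum norm. Write $\hat\mu_a,\hat\Delta_a$ for its means and gaps, and put $\hat{\mathcal O}=\{a:\hat\Delta_a\le s^{-1/10}\}$.
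2. Minimize $\sum_aw_a\hat\Delta_a$ over $w\ge0$ subject to $\sum_aw_a\le s^{1/20}$ and
$$\sum_aw_a\mathrm{KL}(\hat\mu_a,\mu_a(\theta'))\ge1+s^{-1/20}\quad\text{for all }\theta'\in\mathrm{Alt}(\hat{\mathcal O}).$$
3. If this program is feasible, pull each arm $\lfloor w_as\rfloor$ times. Set $\mathcal A_1=\hat{\mathcal O}$ if, on these new samples, the likelihood ratio of $\hat\theta$ to every $\theta'\in\mathrm{Alt}(\hat{\mathcal O})$ is at least $T$. In all other cases set $\mathcal A_1=[K]$.

**Stage 1 (localization).** Choose any $m_1\in J$. For $k=1,2,\dots$, let $\varepsilon_k=2^{-k}|J|$, let $d_k$ be the rank of the features in $\mathcal A_k$, and let $H_k=L\sum_{i\le k}d_i/\varepsilon_i$. If
$$H_k>\delta\sqrt{DT\ell_\delta/V(m_k)},\tag{2}$$
go to Stage 2 with $\mathcal A=\mathcal A_k$ and $m=m_k$. Otherwise run phase $k$:

1. Take a design $w$ for $\mathcal A_k$ and put $n_k=64V(m_k)d_kL/\varepsilon_k^2+C_1\bar dL/\varepsilon_k$.
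2. Pull each support arm $j$ exactly $\lceil n_kw_j+L\rceil$ times. Let $\bar r_j$ be the mean of these rewards.
3. For $a\in\mathcal A_k$, compute $\hat z_a=\sum_jw_j\,x_a^\top\Sigma(w)^+x_j\,f(\bar r_j)$. Project it onto $I$ and apply $g$ to obtain $\tilde\mu_a$.
4. Set $m_{k+1}=\max_a\tilde\mu_a$ and $\mathcal A_{k+1}=\{a\in\mathcal A_k:\tilde\mu_a\ge m_{k+1}-2\varepsilon_k\}$.

**Stage 2 (sampling).** Let $\bar x_a=(1,x_a)$, and let $w$ be a design for $\{\bar x_a:a\in\mathcal A\}$. Set
$$\eta=\sqrt{\frac{2\ell_\delta}{V(m)DT}},\qquad\gamma=\frac{\delta^2}L,\qquad\rho=\delta\sqrt D.$$
Start with scores $S_a=0$. In each round, define
$$p_a=\Big(e^{(\lambda-\eta S_a)/2}-\rho\Big)^{-2},\qquad a\in\mathcal A,\tag{3}$$
where $\lambda$ is the unique number for which every bracket is positive and $\sum_ap_a=1$. Draw $I_t$ from $\pi=(1-\gamma)p+\gamma w$. Let $y$ be $r_t-m$ clipped to $[-C_2L,C_2L]$. Add $\hat r_a=\bar x_a^\top\Sigma(\pi)^+\bar x_{I_t}\,y$ to each score, where $\Sigma(\pi)=\sum_b\pi_b\bar x_b\bar x_b^\top$.

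Stage 0 follows the estimate-and-test approach of Dong and Ma (2023). Stage 1 is a form of phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Stage 2 is an implicitly normalized forecaster (Audibert and Bubeck, 2009) with the estimator used by Bubeck et al. (2012). Changing the potential to shrink a logarithm is an idea found in Kale (2014) and Eldowa et al. (2023), who use Tsallis entropy. We use (3) because it also keeps the leading constant.

## 5 Performance Guarantees

**Theorem 1 (Lower bound).** For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Suppose $K/d\ge1/c_\delta$ and $\ln K\le c_\delta d$. Draw $x_a=(1,u_a)$ with $u_a$ independent $\mathcal N(0,I_{d-1}/(d-1))$. With probability at least $1-\delta$ over the features, the following holds.

For every $\mu_0$ in the interior of $J$ there is $T_0$ such that, for $T\ge T_0$, every algorithm has an instance $\theta\in\Theta$ with
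$$\max_a|\mu_a-\mu_0|\le3\sqrt{\frac{V(\mu_0)d\ln(K/d)}T},\qquad \mathrm{Reg}(T)\ge(1-\delta)\sqrt{2V(\mu_0)\,dT\ln(K/d)}.$$
For Gaussian rewards with the identity link, it suffices that the displayed neighborhood of $\mu_0$ lies in $J$. The same lower bound holds for $T\,\mathbb E\Delta_{\hat I}$, where $\hat I$ is any arm recommended after $T$ pulls.

**Theorem 2 (Upper bound).** Let $W=C\bar dL^3/\delta^4$. For all features, all $\theta\in\Theta$ and all $T\ge3$, SBS satisfies

- **(a)** $\mathrm{Reg}(T)\le(1+c\delta)\sqrt{2V(\mu_{\max})\,DT\ell_\delta}+W$;
- **(b)** $\mathrm{Reg}(T)\le(c/\delta)\,V(\mu_{\max})\,G(\theta)\,L+W$.

For fixed features, fixed $\delta$ and non-exceptional $\theta$, it also satisfies

- **(c)** $\limsup_{T\to\infty}\mathrm{Reg}(T)/\ln T\le\mathcal C(\theta)$.

**Corollary 1 (Exact minimax regret).**

1. As $K/d\to\infty$ with $\ln K=o(d)$, both the lower and the upper limit over $T\to\infty$ of
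$$\frac{\mathsf R(d,K,T)}{\sqrt{2dT\ln(K/d)}}$$
tend to $1$. For Gaussian rewards with the identity link, the ratio tends to $1$ jointly in $(d,K,T)$ whenever also $T/(dL^6)\to\infty$.
2. For all $2\le d\le K\le e^d$ and all sufficiently large $T$, $\mathsf R(d,K,T)$ lies between two universal positive multiples of $\sqrt{dT\ln(2K/d)}$.

**Corollary 2 (Asymptotic optimality).** At every non-exceptional $\theta$, SBS has $\mathrm{Reg}(T)/\ln T\to\mathcal C(\theta)$. No algorithm with regret $T^{o(1)}$ on every instance has a smaller lower limit.

**Corollary 3 (Bound of Sub-UCB type).** The regret of SBS is at most $(c/\delta)V(\mu_{\max})\,dL/\Delta_{\min}+W$. If the optimal arm is unique, it is also at most
$$\frac c\delta\sum_{a:\Delta_a>0}\frac{V(\mu_{\max})L}{\Delta_a}+W.$$

This is weaker than Lattimore's criterion in two ways. The remainder is polylogarithmic in $T$, and ties are charged through the term $d_*/\Delta_{\min}$.

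**Corollary 4 (Pure exploration).** Corollary 1 remains true with $T\,\mathbb E\Delta_{\hat I}$ in place of $\mathrm{Reg}(T)$.

## 6 Proof Sketch

Consider unit-variance Gaussian rewards and a planted arm of advantage $\Delta$. The likelihood ratio for "arm $a$ is planted" has a quadratic term, which measures the information collected about $a$. After the Gaussian perturbation is added to $\theta$, this term is at most about $\Delta^2T/(2d)$ for all but $O(d)$ arms, on every sample path.

We stop the likelihood ratio of each arm just before it would exceed this level. If $\Delta^2T/(2d)$ is slightly below $\ln(K/d)$, the stopped ratio is too small to steer the learner's $O(d)$ favored arms toward the planted one. The learner then loses nearly $\Delta$ in each round. Solving for $\Delta$ gives $\sqrt{2dT\ln(K/d)}$. Random features and a likelihood-ratio threshold are the classical tools of random coding and the strong converse. The perturbation is what makes them work against an adaptive learner here.

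For the upper bound, Stage 0 makes only $O(dL^2)$ pulls. Rule (2) ends Stage 1 before it spends more than an $O(\delta)$ fraction of the minimax regret. In Stage 2, the potential contributes $\ell_\delta/\eta$ and the noise contributes about $\eta V(\mu_{\max})DT/2$. Their sum gives Theorem 2(a). If a suboptimal arm survives into Stage 2, then (2) shows that the gap-dependent bound is already at least of order $\delta$ times the minimax bound. This gives Theorem 2(b).

## 7 Conclusions

For a fixed set of arms, the worst-case price of having $K$ arms in dimension $d$ is $\sqrt{2\ln(K/d)}$ in the regime of Corollary 1(1). Random features already exact this price. It can be paid while adapting to the optimal arm's variance and attaining the Graves–Lai constant.

Our results do not give the exact constant when $K/d$ is bounded or when $\ln K$ is proportional to $d$. SBS needs the horizon, and we make no efficiency claim for the program in Stage 0. That stage is used only for Theorem 2(c).

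## A Proof of Main Theorem (Theorem 1)

Fix $\alpha\in(0,1/10]$, and write
$$n=d-1,\quad \ell=\ln\frac Kd,\quad M=\Big\lceil\frac n{\alpha^2}\Big\rceil,\quad \varepsilon^2=\frac{2n\ell}{(1+\alpha)^6},\quad\tau=\frac{\alpha\varepsilon}{2\sqrt{\ln K}},\quad\bar q=\frac{(1+\alpha)^4}n.$$
In Steps 1–4, $o(1)$ refers to $c_\delta\to0$ with $\alpha$ fixed. In this limit $d,\ell\to\infty$ and $(\ln K)/n\to0$. Moreover,
$$\frac{\ln K}{\tau^2}=O\Big(\frac{(\ell+\ln d)^2}{\alpha^2d\ell}\Big)\to0.$$

**Step 1: The features.** The chi-square bound gives $\mathbb P(|\|u_a\|^2-1|>\alpha)\le2e^{-n\alpha^2/8}$. Combine it with Lemma 1 for $r=(1+\alpha)\tau^2$ and for $r=1$. With probability $1-o(1)$, the following hold.

- **(F1)** Every arm has $|\|u_a\|^2-1|\le\alpha$.
- **(F2)** For every $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le(1+\alpha)\tau^2$, fewer than $M$ arms have $u_a^\top Qu_a>\tau^2\bar q$.
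- **(F3)** For every $A\succeq0$ with $\operatorname{tr}A\le1+\alpha$, fewer than $M$ arms have $u_a^\top Au_a>\alpha^2$.

Fix such features.

**Step 2: The likelihoods.** First take Gaussian rewards of variance $V_0=V(\mu_0)$ and the identity link. For $h\in\mathbb R^n$, let instance $h$ have means $\mu_0+\sqrt{V_0/T}\langle u_b,h\rangle$. The algorithm can be run on any such instance, whether or not it belongs to $\Theta$.

Let $\mathcal F_t$ contain the algorithm's random seed and its first $t$ observations, so that $I_{t+1}$ is $\mathcal F_t$-measurable. Put
$$U_t=\frac1{\sqrt{V_0T}}\sum_{i\le t}u_{I_i}(r_i-\mu_0),\qquad A_t=\frac1T\sum_{i\le t}u_{I_i}u_{I_i}^\top.$$
On $\mathcal F_t$, the density of instance $h$ relative to instance $0$ is
$$\exp\big(\langle h,U_t\rangle-\tfrac12h^\top A_th\big).\tag{4}$$

Let $\mathbb P_{\beta,a}$ be the mixture over $h=\beta u_a+\tau\xi$, where $\xi\sim\mathcal N(0,I_n)$. For $\beta=0$ it does not depend on $a$, and we write $\mathbb P_0$. Integrating (4) and completing the square gives its density:
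$$Z_t(\beta,a)=Z_t(0)\exp\Big(\beta\,u_a^\top(I+\tau^2A_t)^{-1}U_t-\tfrac12\beta^2q_t(a)\Big),\tag{5}$$
where
$$q_t(a)=\tau^{-2}u_a^\top Q_tu_a,\qquad Q_t=I-(I+\tau^2A_t)^{-1}.$$
The matrices $Q_t$ increase with $t$. They satisfy $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le\tau^2\operatorname{tr}A_t\le(1+\alpha)\tau^2$.

**Step 3: The planted arm is not found.** Define
$$\sigma_a=\max\{t\le T:q_t(a)\le\bar q\}.$$
Since $q_t(a)$ is nondecreasing and predictable, with $q_0(a)=0$, this is a stopping time. The event
$$E_a=\{\sigma_a<T\}\cup\{\sigma_a=T,\ u_a^\top A_Tu_a>\alpha^2\}$$
belongs to $\mathcal F_{\sigma_a}$. Applying (F2) to $Q_T$ and (F3) to $A_T$ gives, on every sample path,
$$\sum_a\mathbf 1_{E_a}\le2M.\tag{6}$$

Let $\Lambda=Z_t(\varepsilon,a)/Z_t(0)$. If $q_t(a)\le\bar q$, then (5) yields
$$\frac{Z_t((1+\alpha)\varepsilon,a)}{Z_t(\varepsilon,a)}=\Lambda^\alpha e^{-\alpha(1+\alpha)\varepsilon^2q_t(a)/2}\ge\Lambda^\alpha e^{-\alpha\ell/(1+\alpha)}.$$
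When $\Lambda>e^{(1-\alpha/2)\ell}$, the right side is at least $e^{\alpha^2\ell/4}$. Hence, whenever $q_t(a)\le\bar q$,
$$Z_t(\varepsilon,a)\le e^{(1-\alpha/2)\ell}Z_t(0)+e^{-\alpha^2\ell/4}Z_t((1+\alpha)\varepsilon,a).\tag{7}$$
Take $t=\sigma_a$, integrate over $E_a$, and average over $a$. By (6) and $M/K\le2\alpha^{-2}e^{-\ell}$,
$$\frac1K\sum_a\mathbb P_{\varepsilon,a}(E_a)\le4\alpha^{-2}e^{-\alpha\ell/2}+e^{-\alpha^2\ell/4}=o(1).\tag{8}$$

**Step 4: The regret.** Draw $a$ uniformly and set $h=\varepsilon u_a+\tau\xi$. The event
$$N=\{\max_b|\langle u_b,\tau\xi\rangle|\le\alpha\varepsilon\}$$
fails with probability at most $2K^{1-2/(1+\alpha)}=o(1)$. On $N$, every arm has $|\langle u_b,h\rangle|\le2\varepsilon$. The instance therefore lies in the neighborhood stated in the theorem.

On $N\setminus E_a$, (F1) and Cauchy–Schwarz give
$$\frac1T\sum_t\langle u_a-u_{I_t},h\rangle\ge(1-\alpha)\varepsilon-\varepsilon\sqrt{u_a^\top A_Tu_a}-2\alpha\varepsilon\ge(1-4\alpha)\varepsilon.$$
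The sum $\sum_t\Delta_{I_t}$ is always nonnegative. So by (8), some instance satisfying $N$ has
$$\mathrm{Reg}(T)\ge(1-o(1))(1-4\alpha)\,\varepsilon\sqrt{V_0T}.$$
Choosing $\alpha$ small and then $c_\delta$ small proves the Gaussian case. For a recommendation $\hat I$, replace $A_T$ by $u_{\hat I}u_{\hat I}^\top$ in the definition of $E_a$ and in this step.

**Step 5: General families and links.** Now fix $d,K,\alpha$ and the features, and let $T\to\infty$. All estimates in this step are uniform over algorithms.

Put $z_0=g^{-1}(\mu_0)$, and let instance $h$ have parameter $\big(z_0,\ h\sqrt{V_0/T}/g'(z_0)\big)$. Restrict each mixture to $\|h\|\le T^{1/10}$, without renormalizing. For large $T$ these instances belong to $\Theta$. Their means $\mu_b$ and natural parameters $\zeta_b$ satisfy
$$\mu_b-\mu_0=\sqrt{\tfrac{V_0}T}\langle u_b,h\rangle+O\Big(\tfrac{\|h\|^2}T\Big),\qquad\zeta_b-\zeta_0=\tfrac{\langle u_b,h\rangle}{\sqrt{V_0T}}+O\Big(\tfrac{\|h\|^2}T\Big),$$
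$$\mathrm{KL}(\mu_0,\mu_b)=\tfrac{\langle u_b,h\rangle^2}{2T}+O\big(\|h\|^3T^{-3/2}\big).$$
The true log-likelihood ratio is $\sum_{i\le t}[(\zeta_{I_i}-\zeta_0)(r_i-\mu_0)-\mathrm{KL}(\mu_0,\mu_{I_i})]$. Consider the event
$$\mathcal G_t=\Big\{\Big|\sum_{i\le t:\,I_i=b}(r_i-\mu_0)\Big|\le T^{11/20}\text{ for all }b\Big\}.$$
On $\mathcal G_t$, the true log-likelihood ratio differs from the exponent in (4) by $O(T^{-1/5})$.

Also on $\mathcal G_t$, we have $\|U_t\|=O(T^{1/20})$. The integrand defining $Z_t(\beta,a)$ is then proportional to a Gaussian density in $h$ with mean $O(T^{1/20})$ and covariance at most $\tau^2I$. Truncation removes a vanishing fraction of it. Thus, for the three values of $\beta$ used above, the true mixture densities divided by $Z_t(\beta,a)$ tend to one, uniformly over $t$ and over $\mathcal G_t$. For large $T$, they satisfy (7) on $\mathcal G_t$ with its right side doubled.

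For fixed $h$, each sum in $\mathcal G_t$ has drift $O(\sqrt T)$ and martingale variance $O(T)$. Doob's inequality and dominated convergence in $h$ give $\mathbb P_{\varepsilon,a}(\bigcap_t\mathcal G_t)\to1$. Integrating over $E_a\cap\mathcal G_{\sigma_a}$ therefore proves (8) with its right side doubled, plus a term that vanishes as $T\to\infty$.

On $N$, the nonlinearity of the link changes the total regret by $O(1)$. Step 4 now completes the proof. ∎

## B Proof of Theorem 2 and Its Corollaries

We use three propositions, proved in Appendix C. Write $V_*=V(\mu_{\max})$.

**Proposition 1.** Stage 0 has regret at most $CdL^2$. The probability that it outputs a set with no optimal arm is at most $1/T$. For fixed non-exceptional $\theta$ and $T\to\infty$, its expected regret is at most $(\mathcal C(\theta)+o(1))\ln T$, and $\mathbb P(\mathcal A_1=\mathcal O)\to1$.

**Proposition 2.** Condition on any outcome of Stage 0 in which $\mathcal A_1$ contains an optimal arm. With probability at least $1-1/T$, every index $k$ that is reached satisfies
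$$\mathcal A_k\cap\mathcal O\ne\emptyset,\qquad\max_{a\in\mathcal A_k}\Delta_a\le8\varepsilon_k,\qquad|m_k-\mu_{\max}|\le2\varepsilon_k.\tag{9}$$

**Proposition 3.** Suppose Stage 2 starts at an index $k$ satisfying (9). Its conditional expected regret is at most $(1+c\delta)\sqrt{2V(m_k)DT\ell_\delta}+C\bar dL^3/\delta^4$.

We always have $H_k\le2dL/\varepsilon_k$. So when (2) holds,
$$\varepsilon_k\le\frac{2L}\delta\sqrt{\frac{V(m_k)D}{T\ell_\delta}},\qquad\text{and hence}\qquad\varepsilon_k\sqrt{DT\ell_\delta}\le\frac{CdL}\delta.\tag{10}$$

### B.1 Proof of Theorem 2

The failure events in Propositions 1 and 2 contribute at most $2|J|$, so assume (9). It implies $|V(m_k)-V_*|\le C\varepsilon_k$. The regret of phase $k$ is then at most
$$8\varepsilon_k\big(n_k+9d(L+1)\big)\le512V_*d_kL/\varepsilon_k+C\bar dL.\tag{11}$$
Taking $C_1\ge|J|$ ensures $n_k\ge2^k$, so at most $1+\log_2T$ phases are started. The first $k$ phases together cost at most $512V_*H_k+C\bar dL^2$.

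**(a)** Let $k$ be the last phase started, so that (2) fails at $k$. If $V(m_k)\ge V_*/2$, then $V_*H_k\le\delta\sqrt{2V_*DT\ell_\delta}$. Otherwise $\varepsilon_k\ge1/C$, and $H_k\le CdL$. In either case Stage 1 costs at most $c\delta\sqrt{2V_*DT\ell_\delta}+C\bar dL^2$.

By (10), replacing $V(m_k)$ with $V_*$ in Proposition 3 costs at most $CdL/\delta$. Adding the three stages proves (a).

**(b)** Go through the suboptimal arms in order of increasing gap, keeping each arm whose feature is independent of those already kept. Call the resulting set $B$.

Suppose $\mathcal A_k$ contains a suboptimal arm. For $i\le k$, (9) gives $\Delta_{\min}\le8\varepsilon_i$ and
$$d_i\le d_*+|\{a\in B:\Delta_a\le8\varepsilon_i\}|.$$
Since $\sum_{i:\,8\varepsilon_i\ge\Delta}\varepsilon_i^{-1}\le16/\Delta$, we obtain $H_k\le16G(\theta)L$. Phases without suboptimal arms cost nothing, so Stage 1 costs at most $cV_*G(\theta)L+C\bar dL^2$.

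Stage 2 has positive regret only if it starts at such an index $k$. In that case (2) gives
$$\sqrt{V(m_k)DT\ell_\delta}\le\frac{V(m_k)H_k}\delta\le\frac{16V_*G(\theta)L+CdL}\delta.$$
Proposition 3 now proves (b).

**(c)** Fix the instance. Only a bounded number of indices satisfy $8\varepsilon_k\ge\Delta_{\min}$. At these indices $H_k=O(\ln T)$, so (2) fails for large $T$.

By (11), Stages 1 and 2 therefore have conditional expected regret $O(\ln T)$ whenever $\mathcal A_1$ contains an optimal arm. They have no regret when $\mathcal A_1=\mathcal O$. By Proposition 1, their total contribution is $o(\ln T)$, and (c) follows. ∎

### B.2 Proofs of the corollaries

**Corollary 1.** We have $\ell_\delta\le\ln(K/d)+1+2\ln(2/\delta)$. Part 1 follows from Theorems 1 and 2(a), letting $\delta\to0$ last. In the Gaussian case, $T/(dL^6)\to\infty$ makes $W$ negligible and shrinks the neighborhood in Theorem 1 to a point.

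For part 2, the upper bound is Theorem 2(a) with $\delta=1/2$. For the lower bound, duplicating arms shows that $\mathsf R$ is nondecreasing in $K$. Apply Theorem 1 with $\delta=1/2$ and $\min\{K,\lfloor e^{c_{1/2}d}\rfloor\}$ arms. This covers all cases except those in which $K/d$ or $d$ is bounded by a universal constant. In those cases $\ln(2K/d)$ is bounded too.

For the remaining cases, use $d$ unstructured arms of mean $\mu_0$ and raise a uniformly chosen one by $\Delta=\frac12\sqrt{V(\mu_0)d/T}$. As in Auer et al. (2002), Pinsker's inequality bounds its expected share of the pulls by
$$\frac1d+\sqrt{\frac{T\,\mathrm{KL}(\mu_0,\mu_0+\Delta)}{2d}}\ \longrightarrow\ \frac1d+\frac14\le\frac34.$$
The regret is thus at least a universal multiple of $\sqrt{V(\mu_0)dT}$.

**Corollary 2.** The upper bound is Theorem 2(c). We recall the lower-bound argument of Graves and Lai. Take $\theta'\in\Theta_=$ with $\mu_{\max}(\theta')>\mu_{\max}$. The event that $\mathcal O$ receives at least half the pulls has probability $1-o(1)$ under $\theta$ and at most $T^{-1+o(1)}$ under $\theta'$. Data processing gives
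$$\sum_{a\notin\mathcal O}\mathbb E[N_a]\,\mathrm{KL}(\mu_a,\mu_a(\theta'))\ge(1-o(1))\ln T,$$
where $N_a$ counts the pulls of arm $a$. Every limit point of $(\mathbb EN_a/\ln T)_{a\notin\mathcal O}$ is therefore feasible for $\mathcal C(\theta)$.

**Corollary 3.** We always have $G(\theta)\le2d/\Delta_{\min}$. When $d_*=1$, we also have $G(\theta)\le2\sum_{a:\Delta_a>0}1/\Delta_a$.

**Corollary 4.** Recommending the arm played in a uniformly random round gives the upper bounds. The lower bounds follow from the last sentence of Theorem 1 and from the Pinsker argument above, which applies equally to a recommendation. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Stage 0 makes at most $d\lceil\sqrt s\rceil+s^{21/20}$ pulls. If $\theta\in\mathrm{Alt}(\hat{\mathcal O})$, accepting $\hat{\mathcal O}$ requires the likelihood ratio of $\hat\theta$ to $\theta$ to reach $T$. Given the samples of step 1, this ratio has mean one. Markov's inequality bounds the error probability by $1/T$.

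Now fix a non-exceptional $\theta$. By Lemma 3, the event $\max_a|\hat\mu_a-\mu_a|\le s^{-1/5}$ fails with probability $e^{-\Omega(s^{1/10})}$. Its complement contributes $o(1)$ to the regret of this stage. On the event, $\hat{\mathcal O}=\mathcal O$ for large $T$.

Fix $\alpha>0$ and take $w^\circ$ from Lemma 4. Since KL is Lipschitz on $J^2$, the vector $(1+\alpha)w^\circ$ is feasible in step 2 for large $T$. The minimizer $w$ therefore satisfies
$$\sum_aw_a\Delta_a\le\sum_aw_a\hat\Delta_a+2s^{1/20-1/5}\le(1+\alpha)(\mathcal C(\theta)+\alpha)+o(1).$$
As $\alpha$ is arbitrary, this proves the regret claim.

Let $N_a=\lfloor w_as\rfloor$, and let $\bar r_a$ be the mean of the new samples. The log-likelihood ratio against $\theta'$ equals
$$\sum_aN_a\Big[\mathrm{KL}(\hat\mu_a,\mu_a(\theta'))+(\hat\zeta_a-\zeta'_a)(\bar r_a-\hat\mu_a)\Big],$$
where the natural parameters $\hat\zeta_a,\zeta_a'$ are bounded. Uniformly over $\mathrm{Alt}(\mathcal O)$, this is at least
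$$s+s^{19/20}-O(1)-C\sum_aN_a|\bar r_a-\hat\mu_a|.$$
The last sum has conditional expectation $O(s^{17/20})$. Hence the test accepts with probability tending to one. ∎

### C.2 Proof of Proposition 2

Property (9) holds at $k=1$. Assume it at $k$ and condition on the past. Write $z_a=\langle x_a,\theta\rangle$, $e_j=\bar r_j-\mu_j$ and $c_{aj}=w_jx_a^\top\Sigma(w)^+x_j$. The design satisfies
$$\sum_jc_{aj}z_j=z_a,\qquad|c_{aj}|\le4dw_j,\qquad\sum_jc_{aj}^2/w_j\le4d_k.$$
Taylor's theorem gives
$$\hat z_a-z_a=\sum_jc_{aj}f'(\mu_j)e_j+\mathrm{Rem}_a,\qquad|\mathrm{Rem}_a|\le C\sum_j|c_{aj}|e_j^2.$$
The remainder vanishes when $g$ is affine.

Apply Lemma 3 to each linear term and to each $e_j$. The total failure probability is at most $4Ke^{-L}=T^{-2}$. Arm $j$ has at least $\max\{n_kw_j,L\}$ samples, so $e_j^2\le CL/(n_kw_j)$. There are at most $9d$ support arms, so $|\mathrm{Rem}_a|\le Cd^2L/n_k$. Consequently,
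$$|\hat z_a-z_a|\le4\sqrt{\max_jf'(\mu_j)^2V(\mu_j)\,\frac{d_kL}{n_k}}+\frac{C\bar dL}{n_k}.$$

Next,
$$|\tilde\mu_a-\mu_a|\le\frac{|\hat z_a-z_a|}{f'(\mu_a)}+C|\hat z_a-z_a|^2.$$
By (9), $f'(\mu_j)^2V(\mu_j)/f'(\mu_a)^2\le V(m_k)+C\varepsilon_k$. Using also $\bar dL/n_k\le1$, we obtain
$$|\tilde\mu_a-\mu_a|\le4\sqrt{\frac{(V(m_k)+C\varepsilon_k)d_kL}{n_k}}+\frac{C\bar dL}{n_k}.$$
The constants here do not depend on $C_1$, so a large $C_1$ makes the right side at most $\varepsilon_k$.

The elimination rule then keeps every optimal arm of $\mathcal A_k$. It leaves gaps of at most $4\varepsilon_k$ and gives $|m_{k+1}-\mu_{\max}|\le\varepsilon_k$. This is (9) at $k+1$. A union bound over at most $T$ phases finishes the proof. ∎

### C.3 Proof of Proposition 3

**Step 1: Short horizons.** Put $Y=C_2L$. If $7\eta YD/\gamma>\delta$, then $\sqrt{T/\ell_\delta}\le C\sqrt DL^2/\delta^3$. By (9) and (10), the regret is then at most $8\varepsilon_kT\le CdL^3/\delta^4$. We may therefore assume
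$$7\eta YD/\gamma\le\delta.\tag{12}$$

**Step 2: The potential.** For $u<-2\ln\rho$, let
$$\varphi(u)=(e^{-u/2}-\rho)^{-2},\qquad\Psi(u)=\int_{-\infty}^u\varphi.$$
Set $\Psi=+\infty$ elsewhere. Then $\varphi'=\varphi(1+\rho\sqrt\varphi)$, so $0\le\Psi\le\varphi$. Define
$$\Phi(z)=\min_\lambda\Big\{\lambda+\sum_{a\in\mathcal A}\Psi(z_a-\lambda)\Big\}.$$
At $z=\eta S$, the minimizer is the $\lambda$ in (3). The domain of $\Psi$ forces $\Phi(z)\ge\max_az_a+2\ln\rho$. The choice $\lambda=2\ln(\sqrt K+\rho)$ gives $\Phi(0)\le2\ln(\sqrt K+\rho)+1$. Therefore
$$\max_az_a\le\Phi(z)-\Phi(0)+\ell_\delta.\tag{13}$$

Suppose $\varphi(u)=p$ and $|v|(1+\rho\sqrt p)\le\delta$. Then
$$e^{-(u+v)/2}-\rho=p^{-1/2}\big[1+(e^{-v/2}-1)(1+\rho\sqrt p)\big]\ge(1-\delta)p^{-1/2}.$$
Hence $\varphi'(u+v)\le(1-\delta)^{-3}p(1+\rho\sqrt p)$. Keeping $\lambda$ fixed and applying Taylor's theorem gives
$$\Phi(z+v)-\Phi(z)\le\sum_ap_av_a+\frac1{2(1-\delta)^3}\sum_ap_a(1+\rho\sqrt{p_a})v_a^2,\tag{14}$$
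provided $|v_a|(1+\rho\sqrt{p_a})\le\delta$ for all $a$.

**Step 3: The estimates.** Condition on the history before a round. Write $\omega_a=\bar x_a^\top\Sigma(\pi)^+\bar x_a$ and $\kappa_a=\pi_a\omega_a$. Then
$$\omega_a\le4D/\gamma,\qquad0\le\kappa_a\le1,\qquad\sum_a\kappa_a\le D,\qquad p_a\omega_a\le\frac{\kappa_a}{1-\gamma}.$$
Since $|\hat r_a|\le Y\sqrt{\omega_a\omega_{I_t}}$, we get $(1+\rho\sqrt{p_a})|\hat r_a|\le7YD/\gamma$. By (12), inequality (14) applies to $v=\eta\hat r$.

By (9), $|\mu_b-m|\le10\varepsilon_k$ on $\mathcal A$. Thus $\mathbb E[y^2\mid I_t=b]\le V(m)+C\varepsilon_k$, and $\mathbb E\hat r_a^2\le(V(m)+C\varepsilon_k)\omega_a$. Cauchy–Schwarz gives $\sum_a\kappa_a\sqrt{p_a}\le\sqrt D$. It follows that
$$\sum_ap_a(1+\rho\sqrt{p_a})\,\mathbb E\hat r_a^2\le\frac{(1+\delta)D}{1-\gamma}\big(V(m)+C\varepsilon_k\big).\tag{15}$$

We next bound the bias. Expanding $g$ at $g^{-1}(m)$ shows that $\mu_b-m$ is within $C\varepsilon_k^2$ of a linear function of $\bar x_b$, with no error if $g$ is affine. By (1), clipping changes a mean by at most $1/T$ when $C_2$ is large. Let $e$ be the sum of these two error bounds.

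The estimator reproduces linear functions exactly, and $\sum_b\pi_b|\bar x_a^\top\Sigma(\pi)^+\bar x_b|\le\sqrt{\omega_a}$. Hence
$$|\mathbb E\hat r_a-(\mu_a-m)|\le3e\sqrt{D/\gamma}.\tag{16}$$

**Step 4: Summation.** Sum (14) over the at most $T$ rounds of Stage 2. Use (13) with an optimal arm in $\mathcal A$, and then (15) and (16). Including the rounds drawn from $w$, the expected regret is at most
$$\frac{\ell_\delta}\eta+\frac{\eta T(1+\delta)D\,(V(m)+C\varepsilon_k)}{2(1-\delta)^4}+6Te\sqrt{D/\gamma}+8\gamma\varepsilon_kT.$$

By (10), the first two terms total at most $(1+c\delta)\sqrt{2V(m)DT\ell_\delta}+CdL/\delta$. The third is at most $C\sqrt{dL}/\delta$ for affine $g$, and at most $Cd^{3/2}L^{5/2}/\delta^3$ otherwise. The fourth is at most $16\delta\sqrt{V(m)DT}$. Adding these bounds proves the proposition. ∎

## D Supporting Lemmas

**Lemma 1 (Few arms can be favored).** Let $u_1,\dots,u_K$ be independent $\mathcal N(0,I_n/n)$, let $M\ge n/\alpha^2$ be an integer, and let $r>0$. With probability at least $1-K^{-M}$, the following holds simultaneously for all $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le r$: fewer than $M$ indices satisfy
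$$u_a^\top Qu_a>\frac1n\Big((1+\alpha)\sqrt r+2\sqrt{\ln K}\Big)^2.$$

*Proof.* Fix $M$ indices, and let $\Gamma$ be the $M\times n$ matrix with rows $\sqrt n\,u_a^\top$. The function $F(\Gamma)=\sup_Q\|\Gamma Q^{1/2}\|_F$ is $1$-Lipschitz in Frobenius norm and is at most $\sqrt r\|\Gamma\|_{\rm op}$.

We use two standard Gaussian bounds (Davidson and Szarek, 2001): $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt M+\sqrt n$, and $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/2}$. Except with probability $K^{-2M}$, they give
$$F(\Gamma)\le\sqrt M\Big((1+\alpha)\sqrt r+2\sqrt{\ln K}\Big).$$
In that case no $Q$ makes all $M$ chosen indices exceed the threshold. There are at most $K^M$ choices of indices. ∎

**Lemma 2 (Designs).** Every finite set of vectors of rank $r\ge1$ has a design.

*Proof.* By Kiefer and Wolfowitz (1960), there is a distribution $w^\circ$ such that $\Sigma(w^\circ)$ has rank $r$ and $x^\top\Sigma(w^\circ)^+x\le r$ throughout the set, with equality on the support. By Batson et al. (2012), there are weights $w'\ge0$ on at most $9r$ of these support points with $\Sigma(w^\circ)\preceq\Sigma(w')\preceq4\Sigma(w^\circ)$. Taking the trace against $\Sigma(w^\circ)^+$ gives $\sum_jw'_j\le4$. Normalizing $w'$ gives a design. ∎

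**Lemma 3 (Chernoff bound).** Let $r_i$ be independent rewards with means $\mu_i\in J$, and let $a_i$ be real numbers. For any $L>0$, with probability at least $1-2e^{-L}$,
$$\Big|\sum_ia_i(r_i-\mu_i)\Big|\le2\sqrt{Lv}+\frac{L\max_i|a_i|}{\lambda_0},\qquad v=\sum_ia_i^2V(\mu_i).$$

*Proof.* Apply Markov's inequality and (1) to each sign, with exponent $\min\{\sqrt{L/v},\ \lambda_0/\max_i|a_i|\}$. ∎

**Lemma 4 (Non-exceptional instances).** The exceptional parameters lie in finitely many hyperplanes. If $\theta$ is not exceptional and $\alpha>0$, there is $w^\circ\ge0$ such that
$$\sum_aw^\circ_a\Delta_a\le\mathcal C(\theta)+\alpha,\qquad\sum_aw^\circ_a\mathrm{KL}(\mu_a,\mu_a(\theta'))\ge1\quad\text{for all }\theta'\in\mathrm{Alt}(\mathcal O).$$

*Proof.* Outside finitely many hyperplanes, all optimal arms share one feature $x_*$. For each arm $a$, the function
$$z\mapsto\max\{\langle x_a,\theta'\rangle-z:\ \theta'\in\Theta,\ \langle x_*,\theta'\rangle=z\}$$
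is concave. If it is positive somewhere, it has at most two zeros. An exceptional $\theta$ must have $\langle x_*,\theta\rangle$ equal to one of these zeros. This proves the first claim.

For the second claim, $\mathcal C(\theta)$ is finite because the weights $1/\mathrm{KL}(\mu_a,\mu_{\max})$ on the suboptimal arms are feasible. Scale a nearly optimal feasible vector to obtain $w$ of cost at most $\mathcal C(\theta)+\alpha$ whose constraints hold with right side $1+\alpha'$, for some $\alpha'>0$. We show that $w^\circ=w+j\mathbf 1_{\mathcal O}$ works for some integer $j$. Its cost equals that of $w$.

Suppose that for every $j$ some $\theta_j\in\mathrm{Alt}(\mathcal O)$ violates the required inequality. Pass to a subsequence along which $\theta_j\to\theta'$ and one fixed arm $a$ strictly beats all of $\mathcal O$. Then
$$\theta'\in\Theta_=,\qquad\mu_a(\theta')\ge\mu_{\max},\qquad\sum_bw_b\mathrm{KL}(\mu_b,\mu_b(\theta'))\le1.$$
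Since $\theta$ is not exceptional, some $\theta''\in\Theta_=$ has $\mu_a(\theta'')>\mu_{\max}$. For $t\in(0,1]$, the point $(1-t)\theta'+t\theta''$ appears among the constraints defining $\mathcal C(\theta)$. Its weighted divergence is therefore at least $1+\alpha'$. Letting $t\to0$ gives a contradiction. ∎
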